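\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Short Proof of the Convergence Rate of\\ Forward Selection Fama-MacBeth Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Borri, Chetverikov, Liu, and Tsyvinski on the convergence rate of the forward selection Fama-MacBeth estimator. The proof consists of one bound on sample covariances, one completion of the square, and the triangle inequality. It needs no additional assumptions and yields sharper rates. In particular, the extra logarithmic factor in their $\ell_2$-bound, whose necessity they left open, can be removed. The same estimates give a short proof of asymptotic normality for their debiased estimator.
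\end{abstract}

\section{Introduction}

With hundreds of candidate asset pricing factors, the two-pass regression of \citet{FM73} has to be combined with a rule for choosing among them. \citet{BCLT}, henceforth BCLT, choose by forward selection. Their main theoretical result, Theorem 1 of their paper, concerns the resulting estimator $\widehat\psi$ of the loadings $\psi$ of the stochastic discount factor (SDF). With $N$ assets, $T$ periods, and $p$ factors, of which $s$ are important, it states that
\begin{equation}\label{eq:old}
\|\widehat\psi-\psi\|_2\lesssim_P\sqrt{\frac{s\log^2(NTp)}{T}}
\quad\text{and}\quad
\|\widehat\psi-\psi\|_1\lesssim_P\sqrt{\frac{s^2\log^3(NTp)}{T}}.
\end{equation}
Their proof, which is the only one we know of, verifies restricted strong concavity and smoothness of the criterion function and bounds its gradient. It then invokes three results of \citet{EKDN18}: concavity and smoothness imply weak submodularity, weak submodularity implies a guarantee for greedy maximization, and such a guarantee together with a gradient bound implies parameter recovery.

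In this paper, we prove \eqref{eq:old} directly. The simplification comes from a feature of the second pass that a generic regression lacks. Its data are time averages, and the pricing equation holds exactly in the population, so its \emph{entire residual vector} is small. The sparse part of $\psi$ therefore fits average returns almost perfectly. Completing a square shows that forward selection fits almost as well. Finally, two sparse vectors that both nearly fit the same data are close to each other, by the triangle inequality.

This argument uses no outside theorem. Submodularity does not appear, and one line replaces both the gradient bound and the recovery theorem. That line also avoids a factor equal to the square root of the model size, which is where the extra logarithm in the first bound in \eqref{eq:old} comes from. As a by-product, we reprove the asymptotic normality theorem of BCLT without the ten further lemmas used for it there.

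Our argument draws on the literature on greedy sparse approximation. Geometric decay of the excess residual, our Lemma \ref{lem:greedy}, is well known. Versions of it appear in \citet{N95}, \citet{SSZ10}, \citet{DK11}, \citet{Z11}, \citet{F13}, and \citet{BLS15}. The closest is Proposition 2.3 of \citet{CDD17}, stated for orthogonal matching pursuit; those authors also pass from residuals to coefficients by the triangle inequality. Our proof of the lemma condenses these arguments, using a quadratic bound of the kind found in \citet{EKDN18}. For linear regression, \citet{K20} obtains Lasso-type rates for forward selection with a threshold stopping rule. Our contribution is to show that, for Fama-MacBeth regression, the most elementary part of this theory is enough.

Section \ref{sec:method} describes the setting and states the results. Appendix \ref{app:assumptions} lists the conditions needed only for asymptotic normality. Appendix \ref{app:rate} contains the whole proof of the convergence rate, and Appendix \ref{app:normal} treats the debiased estimator.

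\section{Methodology}\label{sec:method}

The model and the estimators in this section are those of BCLT, and we number the assumptions and theorems as they do.

\textbf{Notation.} Let $[p]=\{1,\dots,p\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_0$ for the number of nonzero entries of $h$. For a matrix $A$, $A_j$ is its $j$th column and $A_S$ collects the columns indexed by $S$. A bar over a time series denotes its average, as in $\overline{uw}=T^{-1}\sum_t u_tw_t$. The relation $a_T\lesssim b_T$ means that $|a_T|\le L_Tb_T$ with $L_T$ bounded, and $a_T\lesssim_P b_T$ means the same with $L_T$ bounded in probability. We shorten ``with probability approaching one'' to ``w.p.a.1.''

\subsection{Model}

The excess returns $r_{i,t}$, $i\in[N]$, and the factors $f_t\in\R^p$ are stationary and are observed for $t\in[T]$. Let $v_t=f_t-\E[f_t]$, and suppose that $\Sigma=\E[v_tv_t^\top]$ is invertible. Projecting returns on factors gives
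\[
r_{i,t}=\mu_i+\beta_i^\top v_t+\varepsilon_{i,t},\qquad \E[\varepsilon_{i,t}]=0,\quad \E[\varepsilon_{i,t}v_t]=0.
\]
The $N\times p$ matrix $C$ of covariances between returns and factors thus has rows $\beta_i^\top\Sigma$. The SDF is $m_t=1-\psi^\top v_t$, and the pricing equations $\E[m_tr_{i,t}]=0$ say that $\mu=C\psi$. With $\widehat C_{i,j}=T^{-1}\sum_t(f_{t,j}-\bar f_j)r_{i,t}$ and $\bar r=(\bar r_1,\dots,\bar r_N)^\top$, we work with
\[
y=\bar r/\sqrt N,\qquad X=\widehat C/\sqrt N,\qquad A=C/\sqrt N.
\]

\subsection{Estimation}

For $S\subset[p]$, the first pass regresses each return on a constant and the factors in $S$. The second pass regresses $\bar r$ on the estimated betas, with no intercept, and yields slopes $\widehat\gamma_S$ and a fit $R^2_{FM}(S)$. The \emph{Fama-MacBeth loadings based on $S$} equal $\widehat\Sigma_S^{-1}\widehat\gamma_S$ on $S$ and zero elsewhere, where $\widehat\Sigma_S=T^{-1}\sum_t(f_{t,S}-\bar f_S)(f_{t,S}-\bar f_S)^\top$. Generalized inverses are used when needed.

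\begin{algorithm}[Forward Selection Fama-MacBeth Procedure]\label{alg:fs}
Starting from $S=\emptyset$, repeatedly add to $S$ an index $j\notin S$ that maximizes $R^2_{FM}(S\cup\{j\})$. Stop after $\widehat s$ steps and call the result $\widehat S$.
\end{algorithm}

The number $\widehat s$ may depend on the data. The estimator $\widehat\psi$ is the vector of Fama-MacBeth loadings based on $\widehat S$.

\begin{remark}[Least-Squares Form]\label{rem:ols}
As BCLT observe, the betas can be eliminated. If $\widehat\Sigma_S$ is invertible, the matrix of betas is $\widehat C_S\widehat\Sigma_S^{-1}$. It has the same column space as $X_S$, and the second-pass fitted values are $\widehat C_S(\widehat\Sigma_S^{-1}\widehat\gamma_S)$. Hence the loadings based on $S$ minimize $\|y-Xb\|$ over vectors $b$ supported on $S$. Algorithm \ref{alg:fs} is then ordinary forward selection of $y$ on $X$: each step adds the column that most reduces the residual sum of squares.
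\end{remark}

\subsection{Debiased Estimation}

Fix $j\in[p]$, and let $\widehat S_j$ be the set obtained by forward selection of $X_j$ on the other columns of $X$. The debiased estimator $\widehat\psi_{D,j}$ is the $j$th entry of the Fama-MacBeth loadings based on $\widehat S\cup\widehat S_j\cup\{j\}$.

\subsection{Asymptotic Theory}

Limits are taken as $T\to\infty$, and the whole model, including $N$ and $p$, may change with $T$. Fix constants $0<k\le K$, let $\bar s=\bar s_T\ge1$ be an integer, and put
\[
\delta=\sqrt{\log(2Np)/T}.
\]
Let $\mathcal U$ consist of the time series $1$, $\psi^\top v_t$, $\varepsilon_{i,t}$, and $\beta_i^\top v_t$ for $i\in[N]$. Let $\mathcal W$ consist of $1$, $\psi^\top v_t$, and $v_{t,j}$ for $j\in[p]$.

\begin{assumption}[Uniform Law of Large Numbers, I]\label{as:ulln}
$M:=\max_{u\in\mathcal U,\,w\in\mathcal W}|\overline{uw}-\E[u_tw_t]|\lesssim_P\delta$.
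\end{assumption}

\begin{assumption}[SDF Loadings Sparsity]\label{as:sparse}
For some set $S_0\subset[p]$ of size $s\le\bar s$, the decomposition $\psi=\theta+\tau$, with $\theta$ supported on $S_0$ and $\tau$ on its complement, satisfies $\|A\tau\|\lesssim\delta$ and $\|\tau\|_1\lesssim\sqrt s\,\delta$.
\end{assumption}

\begin{assumption}[Sparse Eigenvalues, I]\label{as:eig1}
W.p.a.1, all $\widehat\Sigma_S$ with $|S|\le3\bar s+1$ are invertible.
\end{assumption}

\begin{assumption}[Sparse Eigenvalues, II]\label{as:eig2}
If $\|h\|_0\le3\bar s+1$, then $k\|h\|^2\le\|Ah\|^2\le K\|h\|^2$.
\end{assumption}

\begin{assumption}[Estimator]\label{as:steps}
For some constant $c>0$, $(1+c)(K/k)s\log T\le\widehat s\le\bar s$ w.p.a.1. Also, $\widehat s\lesssim_P s\log T$.
\end{assumption}

\begin{assumption}[Expected Returns]\label{as:returns}
$\max_i|\mu_i|\lesssim1$.
\end{assumption}

\begin{assumption}[Growth Condition, I]\label{as:growth}
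$\bar s\log(NTp)=o(T)$.
\end{assumption}

These are Assumptions 1--7 of BCLT, with two relaxations. We write $\log(2Np)$ for their $\log(Np)$, so that $T^{-1/2}\lesssim\delta$ in all cases. Also, Assumption \ref{as:returns} is weaker than their condition $\max_i\E[r_{i,t}^2]\lesssim1$.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Under Assumptions \ref{as:ulln}--\ref{as:growth},
\[
\|\widehat\psi-\psi\|_2\lesssim_P\sqrt{\frac{s\log(2Np)}{T}}
\quad\text{and}\quad
\|\widehat\psi-\psi\|_1\lesssim_P\sqrt{\frac{s\log T\,\log(2Np)}{T}}.
\]
In particular, \eqref{eq:old} holds.
\end{theorem}

\begin{remark}[Relation to Literature]
Remark 5 of BCLT asks whether the logarithmic gap between \eqref{eq:old} and the usual Lasso rates comes from the estimator or from the proof. Theorem \ref{thm:rate} improves both bounds in \eqref{eq:old} by a factor of at least $\sqrt{\log(NTp)}$. The $\ell_2$-bound is now the Lasso rate $\sqrt s\,\delta$. The $\ell_1$-bound is no worse than the Lasso rate $s\delta$ when $s\ge\log T$.
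\end{remark}

For the second theorem, let $z_t$ be the residual from the population projection of $v_{t,j}$ on the other entries of $v_t$, and let $\sigma_z^2=\E[z_t^2]$.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Fix $j\in[p]$. Under Assumptions \ref{as:ulln}--\ref{as:returns} and Assumptions \ref{as:first}--\ref{as:clt} of Appendix \ref{app:assumptions},
\[
\sqrt T(\widehat\psi_{D,j}-\psi_j)\to_d N(0,\sigma_{\psi,j}^2),
\qquad
\sigma_{\psi,j}^2=\lim_{T\to\infty}\operatorname{Var}\big(\sqrt T\,\overline{zm}/\sigma_z^2\big).
\]
\end{theorem}

\appendix

\section{Assumptions for Theorem \ref{thm:normal}}\label{app:assumptions}

Nothing in this appendix is used for Theorem \ref{thm:rate}. The index $j$ is fixed, and the subscript $-j$ removes the $j$th coordinate.

\begin{assumption}[First Stage Sparsity]\label{as:first}
There is $\varphi\in\R^p$ with $\varphi_j=0$ and $\|\varphi\|_0\le\bar s$ such that $R=C_j-C\varphi$ satisfies $\max_{l\ne j}|C_l^\top R|/N\lesssim\delta$.
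\end{assumption}

\begin{assumption}[Uniform Law of Large Numbers, II]\label{as:ulln2}
Assumption \ref{as:ulln} still holds when $\varphi^\top v_t$ is added to $\mathcal W$.
\end{assumption}

\begin{assumption}[First Stage Estimator]\label{as:steps2}
Assumption \ref{as:steps} also holds with $(\|\varphi\|_0,|\widehat S_j|)$ in place of $(s,\widehat s)$.
\end{assumption}

\begin{assumption}[No Strong Omitted Factors]\label{as:omitted}
$N^{-1}\sum_iR_i\,\overline{\varepsilon_im}=o_P(T^{-1/2})$.
\end{assumption}

\begin{assumption}[Factors]\label{as:factors}
For some constant $L$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and each row of $\Omega=\Sigma^{-1}$ has $\ell_1$-norm at most $L$.
\end{assumption}

\begin{assumption}[Extra Sparsity]\label{as:extra}
Define $\phi\in\R^p$ by $\phi_j=0$ and $\phi_{-j}=(\Sigma_{-j,-j})^{-1}C_{-j}^\top R/N$. For some set $H$ of at most $\bar s$ indices, $\sum_{l\notin H}|\phi_l|=o(1/\sqrt{\log(2Np)})$.
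\end{assumption}

\begin{assumption}[Growth Condition, II]\label{as:growth2}
$\bar s^2\log^2(2Np)=o(T)$.
\end{assumption}

\begin{assumption}[Central Limit Theorem]\label{as:clt}
$\sqrt T(\overline{zm}-\E[z_tm_t])/\sigma_z^2\to_d N(0,\sigma^2_{\psi,j})$.
\end{assumption}

These follow from Assumptions 8--15 of BCLT, whose growth condition is the stronger $\bar s^2\log^4(Np)=o(T)$. (If $N=p=1$, take $\bar s=1$.) The relaxation of Assumption \ref{as:returns} matters here. Assumptions \ref{as:eig2} and \ref{as:factors} give
\[
kp\le\sum_l\|A_l\|^2=\frac1N\sum_i\beta_i^\top\Sigma^2\beta_i\le L\max_i\E[r_{i,t}^2],
\]
so bounded second moments of returns would force $p$ to be bounded.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We need one lemma. It is deterministic and holds for any matrix $X$ and any vectors $y$ and $\theta$.

\begin{lemma}\label{lem:greedy}
Let $\|\theta\|_0\le s$ and $0<k'\le K'$, and suppose that $k'\|h\|^2\le\|Xh\|^2\le K'\|h\|^2$ whenever $\|h\|_0\le\widehat s+s$. Let $b_n$ be the vector of least-squares coefficients after $n$ steps of forward selection of $y$ on $X$. If $\widehat s\ge(K'/k')s\log T$, then
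\[
\|y-Xb_{\widehat s}\|^2\le\|y-X\theta\|^2+\|y\|^2/T.
\]
\end{lemma}

\begin{proof}
Put $d_n=\|y-Xb_n\|^2-\|y-X\theta\|^2$. If $s=0$, then $d_{\widehat s}\le d_0=0$, so let $s\ge1$. Fix $n<\widehat s$, and write $g=X^\top(y-Xb_n)$ and $h=\theta-b_n$.

The next step gains at least as much as adding $g_j/K'$ to the $j$th coefficient alone, so $g_j^2/K'\le d_n-d_{n+1}$ for every $j$. Also, $g_jh_j=0$ for $j\notin\supp\theta$, because $g_j=0$ if $j$ has been selected and $h_j=0$ if it has not. Completing the square,
\[
d_n=2g^\top h-\|Xh\|^2
\le\sum_{j\in\supp\theta}(2g_jh_j-k'h_j^2)
\le\sum_{j\in\supp\theta}\frac{g_j^2}{k'}
\le\frac{K's}{k'}(d_n-d_{n+1}).
\]
Thus $d_{n+1}\le(1-q)d_n$ with $q=k'/(K's)\in(0,1]$. Since $d_0\le\|y\|^2$, we get $d_{\widehat s}\le e^{-q\widehat s}\|y\|^2\le\|y\|^2/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We first bound the sampling errors. The series $x_{i,t}=r_{i,t}-\mu_i$ is a sum of two members of $\mathcal U$, so $|\bar x_i|\le2M$. For $w\in\mathcal W\setminus\{1\}$, the error in the sample covariance of $r_i$ and $w$ is
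\begin{equation}\label{eq:cov}
\big|\overline{x_iw}-\E[x_{i,t}w_t]-\bar x_i\bar w\big|\le2M+2M^2=:\Delta.
\end{equation}
Since $\mu=C\psi$, these entrywise bounds give
\begin{equation}\label{eq:sampling}
\|y-A\psi\|\le\Delta,\qquad\|(X-A)\psi\|\le\Delta,\qquad\|(X-A)h\|\le\Delta\|h\|_1\ \text{ for all }h.
\end{equation}
By Assumptions \ref{as:ulln} and \ref{as:growth}, $\sqrt{\bar s}\,\delta\to0$ and $\Delta\lesssim_P\delta$. Hence $\|y\|\lesssim_P1$ by Assumption \ref{as:returns}. By Assumption \ref{as:sparse}, the residual at $\theta=\psi-\tau$ is small:
\[
\|y-X\theta\|\le\|y-X\psi\|+\|X\tau\|\le2\Delta+\|A\tau\|+\Delta\|\tau\|_1\lesssim_P\delta.
\]
If $\|h\|_0\le3\bar s+1$, the last bound in \eqref{eq:sampling} is at most $2\sqrt{\bar s}\,\Delta\|h\|$, and $\sqrt{\bar s}\,\Delta=o_P(1)$. With $k'=k/\sqrt{1+c}$ and $K'=K\sqrt{1+c}$, Assumption \ref{as:eig2} therefore implies that, w.p.a.1,
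\begin{equation}\label{eq:eig}
k'\|h\|^2\le\|Xh\|^2\le K'\|h\|^2\quad\text{whenever }\|h\|_0\le3\bar s+1.
\end{equation}

By Remark \ref{rem:ols} and Assumptions \ref{as:eig1} and \ref{as:steps}, w.p.a.1 Lemma \ref{lem:greedy} applies with $b_{\widehat s}=\widehat\psi$, and $\|\widehat\psi-\theta\|_0\le\widehat s+s\le2\bar s$. So \eqref{eq:eig}, the triangle inequality, and the lemma give
\begin{equation}\label{eq:key}
\sqrt{k'}\,\|\widehat\psi-\theta\|\le\|y-X\widehat\psi\|+\|y-X\theta\|\le2\|y-X\theta\|+\frac{\|y\|}{\sqrt T}\lesssim_P\delta.
\end{equation}
For $s\ge1$, Assumptions \ref{as:sparse} and \ref{as:steps} now yield
\begin{align*}
\|\widehat\psi-\psi\|&\le\|\widehat\psi-\theta\|+\|\tau\|_1\lesssim_P\sqrt s\,\delta,\\
\|\widehat\psi-\psi\|_1&\le\sqrt{\widehat s+s}\,\|\widehat\psi-\theta\|+\|\tau\|_1\lesssim_P\sqrt{s\log T}\,\delta.
\end{align*}
For $s=0$, the same two assumptions force $\widehat\psi=\psi=0$.
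\end{proof}

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

Like the proof in BCLT, this one rests on the double-selection idea of \citet{BCH14}, which \citet{FGX20} applied to SDF loadings. It is shorter mainly because \eqref{eq:key} uses only the fit and the sparsity of $\widehat\psi$, and so survives the addition of regressors.

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Put $\alpha=\sqrt{\bar s}\,\delta$. Assumption \ref{as:growth2} says that $\alpha^2=o(T^{-1/2})$. It implies Assumption \ref{as:growth}, so the bounds of Appendix \ref{app:rate} are available. We take $c$ small enough for both Assumptions \ref{as:steps} and \ref{as:steps2}, and we let $e_j$ be the $j$th unit vector.

\emph{Step 1: the first-stage residual.} Let $\nu=e_j-\varphi$ and $\rho=A\nu=R/\sqrt N$. By Assumption \ref{as:first},
\[
A^\top\rho=ae_j+g,\qquad\text{where } a=A_j^\top\rho,\quad g_j=0,\quad\|g\|_\infty\lesssim\delta.
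\]
Assumption \ref{as:eig2} gives $\|\rho\|\ge\sqrt k\|\nu\|\ge\sqrt k$ and $a\le\sqrt K\|\rho\|$. Since $\|\rho\|^2=a-\varphi^\top g=a+O(\alpha\|\rho\|)$, it follows that $\|\rho\|\lesssim1$ and $a\ge k-o(1)$. By Assumption \ref{as:ulln2}, the argument for \eqref{eq:cov} also covers $w_t=\varphi^\top v_t$, so $\|X\nu-\rho\|\lesssim_P\delta$. With \eqref{eq:sampling} and \eqref{eq:eig}, this gives
\begin{equation}\label{eq:orth}
\|X^\top\rho-ae_j\|_\infty\lesssim_P\delta,\qquad\|X^\top X\nu-ae_j\|_\infty\lesssim_P\delta.
\end{equation}

Write the residual from regressing $X_j$ on $X_{\widehat S_j}$ as $X\widehat\nu$, where $\widehat\nu_j=1$ and $\widehat\nu$ is supported on $\widehat S_j\cup\{j\}$. W.p.a.1, Lemma \ref{lem:greedy} applied to this regression gives $\|X\widehat\nu\|^2\le\|X\nu\|^2+K'/T$, and $h=\widehat\nu-\nu$ has $h_j=0$ and $\|h\|_0\le2\bar s$. Expanding the square and using \eqref{eq:orth} and \eqref{eq:eig},
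\[
\|Xh\|^2\le-2h^\top X^\top X\nu+K'/T\lesssim_P\alpha\|Xh\|+1/T.
\]
Hence $\|Xh\|\lesssim_P\alpha$, and so $\|X\widehat\nu-\rho\|\lesssim_P\alpha$.

\emph{Step 2: the normal equations.} Let $\widetilde\psi$ be the loadings based on $\widehat S\cup\widehat S_j\cup\{j\}$, so that $\widetilde\psi_j=\widehat\psi_{D,j}$. W.p.a.1, $\widetilde\psi$ fits at least as well as $\widehat\psi$, and $\|\widetilde\psi-\theta\|_0\le3\bar s+1$. Thus \eqref{eq:key} holds for $\widetilde\psi$, which gives $\|y-X\widetilde\psi\|\lesssim_P\delta$ and $\|\widetilde\psi-\psi\|_1\lesssim_P\alpha$. The residual $y-X\widetilde\psi$ is orthogonal to $X\widehat\nu$, so by Step 1,
\begin{align}
\rho^\top(y-X\psi)
&=\rho^\top X(\widetilde\psi-\psi)+(\rho-X\widehat\nu)^\top(y-X\widetilde\psi)\notag\\
&=a(\widehat\psi_{D,j}-\psi_j)+O_P(\alpha\delta).\label{eq:normal}
\end{align}

\emph{Step 3: the leading term.} Let $\xi=\overline{vm}-\E[v_tm_t]$, and note that $\|\xi\|_\infty\le2M$. Since $\mu_i=-\beta_i^\top\E[v_tm_t]$,
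\[
\bar r_i-(\widehat C\psi)_i=\mu_i+\overline{x_im}+\bar x_i\,\psi^\top\bar v
=\beta_i^\top\xi+\overline{\varepsilon_im}+\bar x_i\,\psi^\top\bar v.
\]
The last term is at most $2M^2$ in absolute value. Multiply by $R_i/N$ and sum over $i$. We have $N^{-1}\sum_iR_i\beta_i=\Omega A^\top\rho$ and $N^{-1}\sum_i|R_i|\le\|\rho\|$, so Assumption \ref{as:omitted} gives
\begin{equation}\label{eq:linear}
\rho^\top(y-X\psi)=a\,\omega^\top\xi+(\Omega g)^\top\xi+o_P(T^{-1/2}),\qquad\text{where }\omega=\Omega e_j.
\end{equation}

By block inversion, $\omega^\top v_t=z_t/\sigma_z^2$, and $\Omega-\sigma_z^2\omega\omega^\top$ equals $(\Sigma_{-j,-j})^{-1}$ padded with zeros. Therefore $\Omega g=\phi+\sigma_z^2(\omega^\top g)\omega$. Assumption \ref{as:factors} gives $\sigma_z^2\le L$ and $\|\omega\|_1\le L$, so $\|\Omega g-\phi\|_1\lesssim\delta$. It also gives $\|\Omega g\|_\infty\lesssim\delta$. Summing separately over the set $H$ of Assumption \ref{as:extra} and its complement,
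\[
\|\Omega g\|_1\le O(\bar s\delta)+o\big(1/\sqrt{\log(2Np)}\big),
\]
and hence $|(\Omega g)^\top\xi|\le2M\|\Omega g\|_1=o_P(T^{-1/2})$. Comparing \eqref{eq:normal} with \eqref{eq:linear} and dividing by $a\ge k-o(1)$, we obtain
\[
\widehat\psi_{D,j}-\psi_j=\frac{\overline{zm}-\E[z_tm_t]}{\sigma_z^2}+o_P(T^{-1/2}).
\]
Assumption \ref{as:clt} completes the proof.
\end{proof}

\end{document}
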